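# The exact pointwise cost of a prior on a Sobolev space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function in a Sobolev space $S_q$ of known order is observed in white noise, and its value at a point is to be estimated. Li and Zhao (Statist. Probab. Lett. 58 (2002) 23) showed that Gaussian priors on $S_q$ miss the minimax rate, and asked whether some other prior attains it. We prove that every prior giving $S_q$ positive probability misses that rate at almost every point, by at least the factor $(\log n)^{(2q-1)/2q}$. No moment of the Sobolev norm is assumed. We find the exact constant and construct one prior that attains it for all points, orders and radii simultaneously. Among priors with an integrable Sobolev norm, the best risk over a prescribed set of points is obtained by multiplying $\log n$ by the packing dimension of the set.

*Keywords:* Nonparametric regression; Point estimation; Bayesian procedure; Exact constant; Packing dimension

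## 1. Introduction

A Bayesian analysis of a regression function uses one prior, and reads the estimates at all points from one posterior. If the function is believed to lie in a Sobolev space $S_q$, the prior should give that space positive probability. This paper determines what that requirement costs in pointwise risk.

The minimax rate for estimating $f(x)$ over a ball in $S_q$ is $n^{-(2q-1)/2q}$. Li and Zhao (2002) exhibited a Gaussian prior that attains it at every $x$ but gives $S_q$ probability zero. They proved that no Gaussian prior on $S_q$ attains it, and suspected that a non-Gaussian one does.

We show that no prior charging $S_q$ can do so, except on a null set of points. At almost every point the best maximal risk that such a prior can guarantee over the balls $S_q(B)$ is asymptotically

$$\rho_n^2(B)=\frac{\pi B^{1/2q}}{\sin(\pi/2q)}\left(\frac{\log n}{q(2q-1)\,n}\right)^{(2q-1)/2q}. \tag{1}$$

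Up to the normalization of the norm, this is the bound that Tsybakov (1998) found for estimators adapting to an unknown $q$. Here $q$ is known, and the logarithm is caused by the prior.

The closest earlier result is that of Cai et al. (2007). Building on Brown and Low (1996b), they showed that an estimator which is rate optimal for integrated loss loses a logarithm at most points. This covers the prior of Zhao (2000), but leaves room for priors that give up global optimality. Our lower bound shares their idea that superefficiency at one function must be paid for nearby.

Arbel et al. (2013) proved a polynomial pointwise loss for a sieve prior. Ritov et al. (2014) showed that Bayes estimators can fail for some linear functional, and extended Doob's theorem to rates. Abramovich et al. (2007) and Hoffmann et al. (2015) obtained pointwise and uniform rates for spike and slab priors, without exact constants.

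Two further features should be noted. First, the prior that attains (1) depends on neither $q$ nor $B$, so knowledge of the smoothness cannot improve even the constant. Second, we describe exactly how far a prior with integrable Sobolev norm can favor particular points. On a set of dimension zero, $\log n$ can be replaced by $o(\log n)$. The finer behavior of a prior tailored to one point is not treated here.

## 2. Preliminaries

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\varphi_0=1$, $\varphi_{2k-1}=\sqrt2\cos 2\pi kx$, $\varphi_{2k}=\sqrt2\sin 2\pi kx$. Like Li and Zhao (2002), we work in the sequence form of the regression problem (Brown and Low, 1996a). Thus $f=\sum\theta_i\varphi_i$, and one observes

$$y_i=\theta_i+n^{-1/2}\varepsilon_i,\qquad \varepsilon_i\overset{\text{i.i.d.}}{\sim}N(0,1),\quad i\ge0 .$$

Write $\|\cdot\|$ for the $L^2$ norm. For $u\in L^2$, the statistic $y(u)=\sum y_i\langle u,\varphi_i\rangle$ is $N(\langle u,f\rangle,\|u\|^2/n)$. For fixed $n$ the laws $P_f$ have the same null sets. Throughout, $q>\frac12$, $r=1-1/(2q)$, and

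$$\|f\|_q^2=\theta_0^2+\sum_{i\ge1}i^{2q}\theta_i^2,\qquad S_q=\{\|f\|_q<\infty\},\qquad S_q(B)=\{\|f\|_q^2\le B\}.$$

A prior $\Pi$ is a Borel probability on $C(\mathbb T)$. Its Bayes estimator is $\hat f(x)=\int f(x)\,\Pi(df\mid y)$. We assume that this mean exists as an integrable function, in the sense that $\iint|f(x)|\,dx\,\Pi(df\mid y)<\infty$ almost surely. Put

$$R_n(x,B)=\sup_{f\in S_q(B)}E_f\big(\hat f(x)-f(x)\big)^2,$$

with the value $\infty$ if $\hat f(x)$ is undefined with positive probability. By Fatou's lemma the supremum may be taken over a countable dense set, so $R_n$ is measurable in $x$.

Define

$$W(s,B)=\frac{\pi B^{1/2q}}{\sin(\pi/2q)}\Big(\frac{s}{2q-1}\Big)^{r},$$

so that $\rho_n^2(B)=W(\log n/(qn),B)$. The multiple of $\log n$ that the prior pays at $x$ is

$$\Gamma(x)=\sup_{B>0}\ \limsup_{n\to\infty}\big(R_n(x,B)/\rho_n^2(B)\big)^{1/r}. \tag{2}$$

If the minimax rate is attained at $x$ over every ball, then $\Gamma(x)=0$.

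We write $|F|$ for Lebesgue measure, $\#F$ for cardinality, and $|x-x'|$ for distance on $\mathbb T$. The packing dimension $\dim F$ is the infimum of those $s$ for which $F$ is a countable union of sets of upper box dimension at most $s$ (Falconer, 2003). Constants $c,C$ never depend on $n$, $x$ or $f$.

## 3. Main results

How small can $\Gamma$ be for a prior that charges $S_q$? We first construct priors with a given performance, and then show that they cannot be improved.

The construction uses a basis that is localized in space and narrow in frequency. For $j\ge0$ let $\ell_j=\lceil\sqrt{\log(j+2)}\,\rceil$, let $b_j$ be the largest power of 2 not exceeding $\ell_j$, and let $d_j=2^j/b_j$. Split the frequencies $2^j\le k<2^{j+1}$ into $b_j$ consecutive bands of size $d_j$. For each band $K$ and each $x_*\in\{0,1/d_j,\dots,1-1/d_j\}$, take the real and imaginary parts of

$$(2/d_j)^{1/2}\sum_{k\in K}e^{2\pi ik(x-x_*)}.$$

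Call these functions $\psi_\lambda$, $\lambda\in\Lambda_j$, and say that $\lambda$ has level $j$ and location $x_\lambda=x_*$. Those from one band form an orthonormal basis for its sines and cosines.

At level $j$ each location carries $2b_j$ functions, and

$$|\psi_\lambda(x)|\le(2d_j)^{1/2}\min\{1,(2d_j|x-x_\lambda|)^{-1}\}.$$

At most $2b_j(2ud_j+1)$ indices have $|x-x_\lambda|\le u$. It follows that

$$\sum_{\lambda\in\Lambda_j}\psi_\lambda(x)^2=2^{j+1},\qquad \sum_{\lambda\in\Lambda_j,\ |x-x_\lambda|>u}\psi_\lambda(x)^2\le \frac{4\ell_j}{u}, \tag{3}$$

$$\text{the $t$th largest of }|\psi_\lambda(x)|,\ \lambda\in\Lambda_j,\text{ is at most }6(2^j\ell_j)^{1/2}/t. \tag{4}$$

Let $f\in S_q(B)$ and $f_\lambda=\langle f,\psi_\lambda\rangle$. Within a band, the Fourier index $i$ varies by a factor of at most $1+1/b_j$. Hence, for any set $S$ of indices of levels at least $j$,

$$\sum_{\lambda\in\Lambda_j}f_\lambda^2\le B4^{-qj},\qquad \Big\|\sum_{\lambda\in S}f_\lambda\psi_\lambda\Big\|_q^2\le(1+1/b_j)^{2q}B. \tag{5}$$

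With each half-open dyadic arc $J$ of length $2^{-j}$ associate the *block* $\Lambda(J)$ of level $j$. It consists of the indices whose level is within $\ell_j$ of $j$ and whose location is within $2^{\ell_j-j}$ of $J$. Direct counting gives $\#\Lambda(J)\le C4^{\ell_j}=j^{o(1)}$. Each index of level $j$ lies in at least one block of level $j$, and in at most $j^{o(1)}$ blocks altogether.

Fix $p\ge\frac12$ and a probability $\mu$ on $\mathbb T$ that dominates half of Lebesgue measure. Take independent variables $\xi_0\sim N(0,1)$ and

$$\eta_J\sim\text{Bernoulli}(w_J),\qquad w_J=\tfrac12\mu(J)e^{-j^{3/4}}\qquad(|J|=2^{-j}),$$

$$\xi_\lambda\sim Q_j=\sum_{t\ge0}\frac{N(0,4^{-pj-t})}{(t+1)(t+2)}\qquad(\lambda\in\Lambda_j).$$

Call $\lambda$ *active* if it belongs to a block with $\eta_J=1$. Let $\Pi_{\mu,p}$ be the law of

$$\xi_0+\sum_{\lambda\text{ active}}\xi_\lambda\psi_\lambda .$$

Since $\sum_Jw_J\,\#\Lambda(J)<\infty$, this is almost surely a trigonometric polynomial, and $\int\|f\|_p^2\,d\Pi_{\mu,p}<\infty$. The prior therefore gives probability one to every $S_q$. It also charges every ball, because all the $\eta_J$ vanish with positive probability.

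Let $J_j(x)$ be the dyadic arc of length $2^{-j}$ containing $x$, and put

$$\alpha_j(x)=\frac{\log(1/\mu(J_j(x)))}{j\log2}\le1+\frac1j .$$

**Theorem 3.1.** *Let $\Pi=\Pi_{\mu,p}$ with $p\le q$, and suppose that $p=q$ or that $\mu$ is Lebesgue measure. Define $j_*$ by $2^{j_*}\le(n/\log n)^{1/2q}<2^{j_*+1}$. Then, for every $B$ and uniformly in $x$,*

$$R_n(x,B)\le\sup_{f\in S_q(B)}E_f\int\big(\tilde f(x)-f(x)\big)^2\,\Pi(d\tilde f\mid y)\le\big(\alpha_{j_*}(x)^r+o(1)\big)\rho_n^2(B).$$

*In particular, the single prior $\Pi^*$ given by Lebesgue measure and $p=\frac12$ satisfies*

$$\limsup_{n\to\infty}\ \sup_x\ R_n(x,B)/\rho_n^2(B)\le1\qquad\text{for all }q>\tfrac12,\ B>0 .$$

The proof needs two lemmas. The first is a periodic version of an inequality of Taikov (1968). Put

$$I=\int_0^\infty\frac{dt}{1+t^{2q}}=\frac{\pi}{2q\sin(\pi/2q)}.$$

**Lemma 3.1.** *If $g\in S_q(B)$, then $g(x)^2\le W(\|g\|^2,B)+3\|g\|^2/r$.*

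**Proof.** Since $\varphi_{2k-1}^2+\varphi_{2k}^2=2$, we have $\sum_i\varphi_i(x)^2/(1+(i/m)^{2q})\le Im+3$ for every $m>0$. By the Cauchy–Schwarz inequality,

$$g(x)^2\le(Im+3)(\|g\|^2+Bm^{-2q}).$$

For $g\neq0$ take $m^{2q}=(2q-1)B/\|g\|^2$. □

**Lemma 3.2.** *Let $n\ge16$, $\theta^2\le B4^{-pj}$, $v=\sqrt n\,\theta$ and $y=\theta+z/\sqrt n$. Let $\beta=\int e^{nuy-nu^2/2}Q_j(du)$, and let $V$ be the posterior expectation of $(u-\theta)^2$ under the prior $Q_j$. Then, for $0<\delta<1$,*

$$(1-\delta)v^2/2-C_\delta(z^2+\log\log n)\le\log\beta\le(v+z)^2/2, \tag{6}$$

$$V\le C\min(n^{-1},4^{-pj})\,\{z^2+\log\log n+\log(1+|v|)\}. \tag{7}$$

*The constants do not depend on $j$.*

**Proof.** Let $t\ge0$ be the least integer for which $s=2^{-pj-t}\le\max(|\theta|,n^{-1/2})$. Then $t\le C\log n$ and $|\theta|\le Cs$. The component $N(0,s^2)$ of $Q_j$ gives

$$\kappa:=Q_j[\theta-n^{-1/2},\theta+n^{-1/2}]\ge \frac{c}{(1+|v|)\log^2n}.$$

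With $w=\sqrt n(u-\theta)$,

$$\beta=e^{v^2/2+vz}\int e^{wz-w^2/2}Q_j(du)\ge e^{v^2/2+vz}\,\kappa e^{-|z|-1/2}.$$

This gives the lower bound in (6). The upper bound follows by maximizing the integrand.

Since $wz-w^2/4\le z^2$, the posterior expectation of $e^{w^2/4}$ is at most $e^{z^2+|z|+1/2}/\kappa$. Jensen's inequality gives (7) with the factor $n^{-1}$. If $4^{-pj}\le n^{-1}$, then $v^2\le B$, and under each Gaussian component the posterior second moment of $u$ is at most $4^{-pj}(1+(v+z)^2)$. This gives the other factor. □

**Proof of Theorem 3.1.** The first inequality is Jensen's. For the second, fix $f\in S_q(B)$, draw $y$ from $P_f$, and draw $(\eta,\xi)$, and hence $\tilde f$, from the posterior. Let $\mathbf E$ denote the joint expectation, and call $(\mathbf EX^2)^{1/2}$ the *size* of $X$. Sizes will be added by Minkowski's inequality.

Write $y(\psi_\lambda)=f_\lambda+z_\lambda/\sqrt n$, and let $v_\lambda,\beta_\lambda,V_\lambda$ be as in Lemma 3.2, which applies by (5). The posterior probability of $\eta$ is proportional to its prior probability times $\prod_{\lambda\text{ active}}\beta_\lambda$. Given $\eta$, the active $\xi_\lambda$ have their one-dimensional posteriors. We have

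$$\tilde f(x)-f(x)=(\xi_0-\theta_0)-\sum_{\text{inactive}}f_\lambda\psi_\lambda(x)+\sum_{\text{active}}(\xi_\lambda-f_\lambda)\psi_\lambda(x). \tag{8}$$

The first term has size $O(n^{-1/2})$. Put $\rho=\rho_n(B)$, $\ell=\ell_{j_*}$ and $\epsilon=(\log n/n)^{1/2}$. Then $\epsilon\asymp2^{-qj_*}$ and $\rho\asymp2^{j_*/2}\epsilon$.

(1) *The energy missed in a block.* Let $\mathcal E_J$ be the sum of $v_\lambda^2$ over the inactive $\lambda\in\Lambda(J)$. Condition on $y$ and on all indicators except $\eta_J$. Let $D$ be the part of $\Lambda(J)$ that no other block activates. The conditional odds of $\eta_J=1$ are

$$\frac{w_J}{1-w_J}\prod_{\lambda\in D}\beta_\lambda. \tag{9}$$

Now $\mathcal E_J=0$ if $\eta_J=1$, and $\mathcal E_J=\sum_Dv_\lambda^2$ otherwise. Hence (6) gives

$$\mathbf E\big[e^{(1-\delta)\mathcal E_J/2}\mid y\big]\le\frac2{w_J}\exp\Big\{C_\delta\sum_{\lambda\in\Lambda(J)}(z_\lambda^2+\log\log n)\Big\}.$$

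Take logarithms, apply Jensen's inequality and average over $y$. For blocks of level $j\le j_*$ we have $\#\Lambda(J)\le(\log n)^{o(1)}$, $j^{3/4}=o(\log n)$ and $\log(1/\mu(J))=O(\log n)$. Since $\delta$ is arbitrary, uniformly over these blocks,

$$\mathbf E\,\mathcal E_J\le2\log(1/\mu(J))+o(\log n). \tag{10}$$

(2) *The inactive terms.* Let $J=J_{j_*}(x)$, and let $g$ be the sum of $f_\lambda\psi_\lambda$ over the inactive $\lambda\in\Lambda(J)$. By (5) and (10),

$$\|g\|_q^2\le(1+o(1))B,\qquad \mathbf E\|g\|^2\le(\alpha_{j_*}(x)+o(1))\frac{\log n}{qn}.$$

Lemma 3.1 and the concavity of $W$ in its first argument give

$$\mathbf Eg(x)^2\le(\alpha_{j_*}(x)^r+o(1))\rho^2 .$$

It remains to show that everything else in (8) has size $o(\rho)$.

Put $A=\ell/(4q)$, and consider the inactive indices outside $\Lambda(J)$. By (3) and (5), the levels $j>j_*+A$ contribute at most $C\sum_{j>j_*+A}2^{j(1/2-q)}=o(\rho)$.

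At the levels $|j-j_*|\le A$, these indices have $|x-x_\lambda|>2^{\ell-j_*}$. By (3) and (5) they contribute at most

$$C(\ell2^{j_*-\ell})^{1/2}\,2^{-q(j_*-A)}\le C\rho\,\ell^{1/2}2^{-\ell/4}=o(\rho).$$

At a level $j<j_*-A$, (10) shows that $f_\lambda1\{\lambda\text{ inactive}\}$ has size at most $\min(|f_\lambda|,C\epsilon)$. Use the bound $C\epsilon$ for the $T=\lceil4^{q(j_*-j)}\rceil$ largest values of $|\psi_\lambda(x)|$, and the Cauchy–Schwarz inequality for any others. By (4) and (5), the level contributes at most

$$C(2^j\ell)^{1/2}\{\epsilon\log(2T)+T^{-1/2}2^{-qj}\}\le C(2^j\ell)^{1/2}\epsilon\,(j_*-j).$$

The sum over these levels is $O(\rho\,\ell^{3/2}2^{-A/2})=o(\rho)$.

(3) *The active terms.* Let $m=n^{1/2q}$. Since $\rho\asymp(m/n)^{1/2}(\log n)^{r/2}$, it suffices to bound their total size by $(m/n)^{1/2}(\log n)^{o(1)}$. The size $s_\lambda$ of $(\xi_\lambda-f_\lambda)1\{\lambda\text{ active}\}$ satisfies

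$$s_\lambda^2=E_f\big[V_\lambda\,\Pi(\lambda\text{ active}\mid y)\big].$$

By (7), $s_\lambda\le C\epsilon$ for every $\lambda$. Thus, by (4), the levels with $2^j\le m/\log^4n$ contribute at most

$$C\epsilon\sum_j(2^j\ell_j)^{1/2}\log n=o\big((m/n)^{1/2}\big).$$

From now on let $2^j>m/\log^4n$, so that $j\ge c\log n$. Call a block *heavy* if $\sum_{\Lambda(J)}v_\lambda^2>1$. A block meeting $\Lambda_j$ contains only levels $j+O(\sqrt{\log j})$. By (5) and the bounds on the cardinality and overlap of blocks, at most $j^{o(1)}(m/2^j)^{2q}$ indices in $\Lambda_j$ belong to a heavy block.

There are therefore no such indices unless $2^j\le m(\log n)^{o(1)}$, and then there are at most $(\log n)^C$. Each has $|v_\lambda|\le(\log n)^C$, so $s_\lambda^2\le Cn^{-1}\log\log n$ by (7). By (4), their total contribution is at most

$$C\sum_{2^j\le m(\log n)^{o(1)}}(2^j\ell_j/n)^{1/2}(\log\log n)^{3/2}\le(m/n)^{1/2}(\log n)^{o(1)}.$$

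Finally, suppose $\lambda\in\Lambda_j$ belongs to no heavy block. Let $\Lambda(J)$ be a block containing it, of level $i\sim j$. Put $Z^2=\sum_{\nu\in\Lambda(J)}z_\nu^2$ with $Z\ge0$, and $\kappa=i^{-1/2}$. By (6), (9) and the inequality $\min(1,a)\le a^{1-\kappa}$,

$$\Pi(\eta_J=1\mid y)\le\min\{1,2w_Je^{(Z+1)^2/2}\}\le(2w_J)^{1-\kappa}e^{1/2+1/\kappa}e^{(1-\kappa/2)Z^2/2}.$$

Since $w_J\ge e^{-Ci}$, Gaussian integration yields

$$E_f\big[(1+z_\lambda^2)\,\Pi(\eta_J=1\mid y)\big]\le(2w_J)^{1-\kappa}e^{1/2+1/\kappa}\Big(1+\frac2\kappa\Big)\Big(\frac2\kappa\Big)^{\#\Lambda(J)/2}\le w_Je^{C\sqrt i}.$$

Sum over the blocks containing $\lambda$, and use (7) with $|v_\lambda|\le1$. For large $n$,

$$s_\lambda^2\le\min(n^{-1},4^{-pj})\,\bar\mu_j\,e^{-j^{3/4}/2},$$

where $\bar\mu_j=2^{-j}$ for Lebesgue measure and $\bar\mu_j=1$ otherwise. Under either hypothesis of the theorem, $2^j\min(n^{-1},4^{-pj})\bar\mu_j\le m/n$. By (4), these indices contribute at most

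$$C(m/n)^{1/2}\sum_jj^2e^{-j^{3/4}/4}=O\big((m/n)^{1/2}\big).\qquad\square$$

**Remark.** Overlapping blocks were used in wavelet thresholding by Cai and Silverman (2001). Here they ensure that a bump lies essentially in one block, so that the cost of detecting it is paid only once. The narrow bands ensure that deleting coefficients hardly increases the Sobolev norm.

The next theorem is the converse. Part (a) applies to every prior that charges $S_q$.

**Theorem 3.2.** *Suppose $\Pi(S_q(B_0))>0$. Let $B>B_0$, $B_1=(\sqrt B-\sqrt{B_0})^2$, $0<t<1$, and*

$$E_n=\{x:\ R_n(x,B)\le t^r\rho_n^2(B_1)\}.$$

(a) *We have $|E_n|\to0$. Consequently, every prior with $\Pi(S_q)>0$ has $\Gamma(x)\ge1$ for almost every $x$.*

(b) *Suppose also that $\int\|f\|_q\,d\Pi<\infty$, and let $t<t'<1$. For large $n$, the set $E_n$ is covered by at most $n^{t'/2q}$ arcs of length $O((\log n/n)^{1/2q})$. Consequently, $\dim\{x:\Gamma(x)\le s\}\le s$ for $0\le s\le1$.*

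We first record three facts.

**Lemma 3.3.** *Given $0<\tau<1$ and $B>0$, there are $c_1>0$ and $c_2\ge1$ with the following property. For all small $\epsilon$ and every $x_0$, some $g\in S_q(B)$ with $\|g\|\le\epsilon$ vanishes for $|x-x_0|\ge c_2\epsilon^{1/q}$ and satisfies*

$$g(x)\ge(\tau W(\epsilon^2,B))^{1/2}\qquad\text{for }|x-x_0|\le c_1\epsilon^{1/q}.$$

**Proof.** For a function $G$ on $\mathbb R$, write $\mathcal FG(\omega)=\int G(x)e^{-2\pi i\omega x}dx$ and $[G]^2=\int|2\omega|^{2q}|\mathcal FG|^2d\omega$. The function with $\mathcal FG=(1+|2\omega|^{2q})^{-1}$ has $G(0)=I$, $\|G\|^2=rI$ and $[G]^2=I/(2q)$. Hence $G(0)^2/W(\|G\|^2,[G]^2)=1$.

This ratio is unchanged by scaling either axis, and $C_c^\infty(\mathbb R)$ is dense in $H^q(\mathbb R)$. So there is a real $G\in C_c^\infty(\mathbb R)$ with $\|G\|<1$, $[G]<1$ and $G(0)>(\tau W(1,1))^{1/2}$.

Let $g$ be the periodization of $\epsilon\sqrt m\,G(m(x-x_0))$, where $m=(B/\epsilon^2)^{1/2q}$. A Riemann sum gives $\|g\|_q^2\le B[G]^2+o(1)$, uniformly in $x_0$. The other claims follow from the continuity of $G$ and from $W(\epsilon^2,B)=\epsilon^2mW(1,1)$. □

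The next lemma uses the truncated second moment method of detection theory (Ingster and Suslina, 2003).

**Lemma 3.4.** *Fix $0<s<1$. Let $g_1,\dots,g_N$ be orthogonal, with $n\|g_k\|^2\le2s\log N$. Let $D\subset\{1,\dots,N\}$ be a possibly randomized function of $y$. If $N\to\infty$ and $K=N^{o(1)}$, then, uniformly in $f$ and $D$,*

$$\frac1N\sum_kP_{f+g_k}(k\in D)\le P_f(\#D>K)+o(1).$$

**Proof.** Let $X_k=dP_{f+g_k}/dP_f$, choose $s<\sigma<1$, and put $X_k'=X_k1\{X_k\le N^\sigma\}$. Under $P_{f+g_k}$, the variable $\log X_k$ has mean at most $s\log N$ and variance at most $2\log N$. Thus $P_{f+g_k}(X_k>N^\sigma)=O(1/\log N)$.

Under $P_f$ the $X_k'$ are independent. Their average $\bar X$ has mean at most 1 and variance at most $N^{\sigma-1}$. The left side of the claim is therefore at most $o(1)$ plus

$$\frac1NE_f\sum_{k\in D}X_k'\le KN^{\sigma-1}+E_f\big[\bar X1\{\#D>K\}\big]\le KN^{\sigma-1}+P_f(\#D>K)+N^{(\sigma-1)/2}.\qquad\square$$

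Let $T_M$ be the orthogonal projection onto the span of $\varphi_0,\dots,\varphi_{2M}$.

**Lemma 3.5.** *If the points $x_k$ are at mutual distances at least $h$, and $1\le M\le1/h$, then*

$$\Big(\sum_k(f-T_Mf)(x_k)^2\Big)^{1/2}\le Ch^{-1/2}M^{-q}\|f\|_q .$$

**Proof.** We use the argument of Gallagher (1967). Let $S$ be a trigonometric polynomial of degree at most $K$. On the arc of length $h$ centered at $x_k$ we have $S(x_k)^2\le h^{-1}\int S^2+2\int|SS'|$. Summing gives $\sum_kS(x_k)^2\le(h^{-1}+4\pi K)\|S\|^2$.

Apply this to the part of $f$ with frequencies in $(2^lM,2^{l+1}M]$, whose norm is at most $(2^lM)^{-q}\|f\|_q$. Add the square roots over $l\ge0$. The series converges because $q>\frac12$. □

**Proof of Theorem 3.2.** (1) *Choice of functionals.* Choose $t<t_1<t'<1$, where $t'$ is arbitrary in case (a). Choose $\tau<1$ and $\delta>0$ so that $a=(\tau t_1^r)^{1/2}$ satisfies $a-\delta>t^{r/2}$. Put

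$$\rho=\rho_n(B_1),\qquad\epsilon^2=\frac{t_1\log n}{qn},\qquad h=\epsilon^{1/q}.$$

Then $\rho^2\asymp\log n/(nh)\asymp h^{2q-1}$. Take $c_1,c_2$ from Lemma 3.3 for $\tau$ and $B_1$, and divide $\mathbb T$ into $\lceil1/(c_1h)\rceil$ equal arcs.

Suppose the assertion about $E_n$ fails. Then, along a subsequence, at least $n^{t'/2q}$ of these arcs meet $E_n$. In case (a) we may require each intersection to have measure at least $ch$. Keeping a fixed fraction of them, we obtain arcs $I_1,\dots,I_N$ at mutual distances at least $2c_2h$, with $cn^{t'/2q}\le N\le n$.

In case (a), let $L_kf$ be the average of $f$ over $E_n\cap I_k$. In case (b), let it be the value of $f$ at a point of $E_n\cap I_k$. By Jensen's inequality,

$$E_f(L_k\hat f-L_kf)^2\le t^r\rho^2\qquad\text{for all }f\in S_q(B). \tag{11}$$

(2) *Small maximal risk forces many large errors.* Lemma 3.3 gives functions $g_k\in S_q(B_1)$, centered at the midpoints of the $I_k$, with $L_kg_k\ge a\rho$. They are orthogonal, and for large $n$ we have $n\|g_k\|^2\le2s\log N$ with a fixed $s\in(t_1/t',1)$. Define

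$$D=D(f,y)=\{k:\ |L_k\hat f-L_kf|>\delta\rho\}.$$

If $f\in S_q(B_0)$, then $f+g_k\in S_q(B)$. Chebyshev's inequality and (11) give

$$P_{f+g_k}\big(k\in D(f,y)\big)\ge c_0:=1-t^r/(a-\delta)^2>0. \tag{12}$$

By Lemma 3.4, uniformly in $f\in S_q(B_0)$,

$$P_f\big(\#D>(\log n)^{2q+4}\big)\ge c_0-o(1). \tag{13}$$

(3) *Under the prior there are few large errors.* Draw $f$ from $\Pi$, then $y$ from $P_f$, and then $\tilde f$ from the posterior. Write $\mathbf P$ and $\mathbf E$ for this joint law, and put $\Delta=\tilde f-f$.

The pairs $(f,y)$ and $(\tilde f,y)$ have the same distribution. So, for any fixed $u\in L^2$,

$$\langle u,\Delta\rangle=\big(y(u)-\langle u,f\rangle\big)-\big(y(u)-\langle u,\tilde f\rangle\big)$$

is a difference of two $N(0,\|u\|^2/n)$ variables. Hence, whatever the tails of the prior,

$$\mathbf E\max_{k\le N}\langle u_k,\Delta\rangle^2\le C\,\frac{\log n}{n}\max_k\|u_k\|^2. \tag{14}$$

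Take $M=\lceil1/(h\log n)\rceil$. The functional $L_kT_M$ has squared norm at most $2M+1$ on $L^2$. Thus (14) and Lemma 3.5 give

$$\mathbf E\max_k|L_kT_M\Delta|=o(\rho),\qquad\Big(\sum_k|L_k(\Delta-T_M\Delta)|^2\Big)^{1/2}\le C\rho(\log n)^q\|\Delta\|_q. \tag{15}$$

For the second bound, $x_k$ is a point that maximizes $|\Delta-T_M\Delta|$ on the closure of $I_k$.

Let $H_0=\{f\in S_q(B_0)\}$. We claim that

$$1_{H_0}L_k\Delta=U_k+U_k',\qquad\mathbf E\max_k|U_k|=o(\rho),\qquad\mathbf E\Big(\sum_kU_k'^2\Big)^{1/2}\le C\rho(\log n)^{q+1}. \tag{16}$$

In case (b) this follows at once from (15), since $\mathbf E\|\Delta\|_q$ is bounded.

In case (a), let $H=\{\|\tilde f\|_q\le\log n\}$ and $\pi_n=\Pi(S_q\mid y)$. Then

$$\mathbf P(H_0\setminus H)\le\mathbf E[\pi_n(1-\pi_n)]+\Pi(\log n<\|f\|_q<\infty)\to0. \tag{17}$$

The convergence of the first term is Doob's argument. Realize $y$ as the mean of the first $n$ of an infinite sequence of observations with unit noise. This sequence determines $f$, so $\pi_n\to1\{f\in S_q\}$ almost surely by martingale convergence.

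Now set

$$U_k'=1_{H_0\cap H}L_k(\Delta-T_M\Delta),\qquad U_k=1_{H_0\cap H}L_kT_M\Delta+1_{H_0\setminus H}L_k\Delta.$$

In case (a), $L_k$ itself has squared norm at most $C/h$ on $L^2$. Hence $\mathbf E\max_k(L_k\Delta)^2\le C\rho^2$ by (14). The Cauchy–Schwarz inequality, (15) and (17) now give (16).

(4) *Conclusion.* By Fubini's theorem, $L_k\hat f-L_kf=\mathbf E[L_k\Delta\mid f,y]$. Conditional expectation preserves the two bounds in (16). By Markov's inequality, with probability tending to one,

$$\max_k\big|\mathbf E[U_k\mid f,y]\big|\le\frac{\delta\rho}2,\qquad\sum_k\mathbf E[U_k'\mid f,y]^2\le\Big(\frac{\delta\rho}2\Big)^2(\log n)^{2q+4}.$$

On $H_0$ these inequalities imply $\#D\le(\log n)^{2q+4}$. This contradicts (13) integrated over $S_q(B_0)$, and proves the assertions about $E_n$.

Finally, $B_1/B\to1$ as $B\to\infty$. So $\{\Gamma<t\}$ is contained in the union, over integers $B>B_0$ and $n_0$, of the sets $\bigcap_{n\ge n_0}E_n$. In case (a) each of these sets is null. In case (b) each has upper box dimension at most $t$. Letting $t\uparrow1$ in (a) and $t\downarrow s$ in (b) completes the proof, the case $s=1$ being trivial. □

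**Remark.** If $\Pi$ charges every ball, then $B_0$ may be taken arbitrarily small, and the constant in (1) is a lower bound on each ball. In particular, $\sup_xR_n(x,B)/\rho_n^2(B)\to1$ for $\Pi^*$. If $\Pi$ is translation invariant, then $R_n(x,4^qB)\ge R_n(x',B)$ for all $x,x'$, so the logarithm is lost at every point.

Letting the prior depend on $n$ does not help while its Sobolev norm stays under control. The proof that $|E_n|\to0$ applies whenever $\inf_n\Pi_n(S_q(B_0))>0$ and $\Pi_n(\|f\|_q>\log n)\to0$, since then $\mathbf P(H)\to1$.

Together, the two theorems determine which profiles of pointwise risk are possible.

**Theorem 3.3.** *Let $\gamma:\mathbb T\to[0,1]$. There is a prior with $\int\|f\|_q\,d\Pi<\infty$ and $\Gamma(x)\le\gamma(x)$ for all $x$ if and only if*

$$\dim\{x:\gamma(x)\le s\}\le s\qquad\text{for all }s\in[0,1]. \tag{18}$$

*In particular, for every nonempty $F\subset\mathbb T$, with the minimum taken over these priors,*

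$$\min_\Pi\ \sup_{x\in F}\Gamma(x)=\dim F .$$

**Proof.** Necessity is Theorem 3.2(b). Conversely, (18) implies that, for each rational $t>0$, the set $\{\gamma<t\}$ is a countable union of sets of upper box dimension less than $t$. List all the nonempty sets so obtained as $F_1,F_2,\dots$, with associated rationals $t_1,t_2,\dots$.

Let $\mu_{lj}$ be the uniform distribution on the union of the dyadic arcs of length $2^{-j}$ that meet $F_l$. Put

$$\mu=\frac12\,\mathrm{Leb}+\frac12\sum_{l\ge1}\sum_{j\ge0}\frac{2^{-l}}{(j+1)(j+2)}\,\mu_{lj}.$$

If $x\in F_l$, then $\mu(J_j(x))\ge c_lj^{-2}2^{-jt_l}$ for large $j$. Hence $\limsup_j\alpha_j(x)\le\gamma(x)$ for every $x$. By Theorem 3.1, the prior $\Pi_{\mu,q}$ has $\Gamma\le\gamma$, and it has $\int\|f\|_q^2\,d\Pi_{\mu,q}<\infty$.

For the last assertion, the lower bound is again Theorem 3.2(b). It is attained by taking $\gamma=\dim F$ on $F$ and $\gamma=1$ elsewhere. □

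**Remark.** For the posterior distribution itself, the covering bound in Theorem 3.2(b) needs no integrability assumption. Fix $c_0>0$, and redefine $E_n$ as the set of $x$ for which

$$E_f\,\Pi\big(|\tilde f(x)-f(x)|\le t^{r/2}\rho_n(B_1)\mid y\big)\ge c_0\qquad\text{for all }f\in S_q(B).$$

Use point evaluations for $L_k$, and use the draw $\tilde f$ in place of $\hat f$ in the definition of $D$. Then (12) holds with this $c_0$, while (15) and (17) contradict (13) directly. Thus, if $\Pi(S_q)>0$, the points at which the posterior contracts at the minimax rate over every ball form a set of packing dimension zero.

## References

Abramovich, F., Angelini, C., De Canditiis, D., 2007. Pointwise optimality of Bayesian wavelet estimators. Ann. Inst. Statist. Math. 59, 425–434.

Arbel, J., Gayraud, G., Rousseau, J., 2013. Bayesian optimal adaptive estimation using a sieve prior. Scand. J. Statist. 40, 549–570.

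Brown, L.D., Low, M.G., 1996a. Asymptotic equivalence of nonparametric regression and white noise. Ann. Statist. 24, 2384–2398.

Brown, L.D., Low, M.G., 1996b. A constrained risk inequality with applications to nonparametric functional estimation. Ann. Statist. 24, 2524–2535.

Cai, T.T., Low, M.G., Zhao, L.H., 2007. Trade-offs between global and local risks in nonparametric function estimation. Bernoulli 13, 1–19.

Cai, T.T., Silverman, B.W., 2001. Incorporating information on neighbouring coefficients into wavelet estimation. Sankhyā Ser. B 63, 127–148.

Falconer, K., 2003. Fractal Geometry, 2nd Edition. Wiley, Chichester.

Gallagher, P.X., 1967. The large sieve. Mathematika 14, 14–20.

Hoffmann, M., Rousseau, J., Schmidt-Hieber, J., 2015. On adaptive posterior concentration rates. Ann. Statist. 43, 2259–2295.

Ingster, Yu.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

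Li, X., Zhao, L.H., 2002. Bayesian nonparametric point estimation under a conjugate prior. Statist. Probab. Lett. 58, 23–30.

Ritov, Y., Bickel, P.J., Gamst, A.C., Kleijn, B.J.K., 2014. The Bayesian analysis of complex, high-dimensional models: can it be CODA? Statist. Sci. 29, 619–639.

Taikov, L.V., 1968. Kolmogorov-type inequalities and the best formulas for numerical differentiation. Math. Notes 4, 631–634.

Tsybakov, A.B., 1998. Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. Ann. Statist. 26, 2420–2469.

Zhao, L.H., 2000. Bayesian aspects of some nonparametric problems. Ann. Statist. 28, 532–552.
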